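\documentclass{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\un}{\mathrm{unsold}}
\newcommand{\wt}{\mathrm{wt}}

\title{Learning Optimal Truthful Auctions:\\ An Exponential Lower Bound for Independent Item Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that independence across items does not make optimal auctions learnable from polynomially many samples. Consider two additive bidders whose values for $k$ items are mutually independent and lie in $[0,1]$. Learning a dominant-strategy truthful auction whose revenue is within a fixed inverse polynomial of the best such auction requires $2^{\Omega(k)}$ samples, even if every marginal but one is known. In the same model, polynomially many samples are known to suffice for simple auctions, for one bidder, and for approximately truthful auctions. Our bound is tight in terms of support size: if marginals have up to $s\le 2^{k/10}$ values, the sample complexity is $s$ up to factors polynomial in $k$. The proof has two parts. We use the information rents of one bidder to impose linear equations on the allocation. We then use the incentives of the other bidder to turn these equations into an odometer, which ties revenue to exponentially fine details of a single marginal.
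\end{abstract}

\section{Introduction}

A seller rarely knows the distribution of her buyers' values, but she often has records of past bids. The sample-based theory of auctions asks how many such records she needs in order to earn nearly as much as a seller who knows the distribution. Dominant-strategy truthfulness is especially natural in this theory. A bidder in such an auction can bid her values without trusting anyone's estimate of the market.

The seller faces a tradeoff. If she optimizes over a small class of auctions, a small sample will identify the best of them, but the class may contain nothing close to optimal. If she enlarges the class, this representation error falls and the generalization error grows. For a single item the tradeoff is benign, since both errors can be driven below $\epsilon$ with polynomially many samples \citep{MR15}. For several items, \citet{MR16} showed that item pricings, bundle pricings and related ``simple'' auctions have polynomial pseudo-dimension, and hence small generalization error. When item values are independent, simple auctions guarantee a constant fraction of the optimal revenue. It is natural to hope that a richer class would recover the rest at polynomial cost.

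There has been good evidence for this hope. Take additive bidders with independent, bounded item values. \citet{GW} showed that polynomially many samples bring the seller within $\epsilon$ of the optimal revenue, provided that her auction may be only approximately truthful. With one bidder it can be exactly truthful. \citet{GHTZ} obtain exact truthfulness for any number of bidders when every marginal has small support. It would seem that one only has to round the values. Both papers identify the passage from approximate to exact dominant strategies as an open problem.

\paragraph{Our Main Results} We settle the following question.
\begin{quote}
Suppose $n$ additive bidders have mutually independent values in $[0,1]$ for $k$ items. Do $\mathrm{poly}(n,k,1/\epsilon)$ samples suffice to learn a dominant-strategy truthful auction whose expected revenue is within $\epsilon$ of the best such auction?
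\end{quote}
The answer is no, already for $n=2$. There is a constant $C$ such that accuracy $\epsilon=k^{-C}$ requires $2^{\Omega(k)}$ samples (Theorem~\ref{thm:main}). The learner may use unlimited computation and may output any randomized truthful auction. It may also be told $2k-1$ of the $2k$ marginals, each of which has at most three values. All it has to learn is the distribution of one real number. The table places this result among the known ones for additive bidders with independent values.

\begin{center}\footnotesize
\begin{tabular}{|l||l|l|l|l|}
\hline
\multicolumn{5}{|c|}{Sample Complexity with Independent Values}\\ \hline
Setting & Truthfulness & Revenue, up to $\epsilon$ & Samples & Reference\\ \hline
One item & exact & optimal & polynomial & \citet{MR15}\\
Item and bundle pricings & exact & best in class & polynomial & \citet{MR16}\\
$n$ bidders & exact & constant fraction & polynomial & \citet{CD}\\
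One bidder & exact & optimal & polynomial & \citet{GW}\\
$n$ bidders & approximate & optimal & polynomial & \citet{GW}\\ \hline
Two bidders & exact & optimal & $2^{\Omega(k)}$ at $\epsilon=k^{-C}$ & Theorem~\ref{thm:main}\\ \hline
\end{tabular}
\end{center}

The theorem has three corollaries. First, when marginals have up to $s\le2^{k/10}$ values, the sample complexity is $s$ up to $\mathrm{poly}(k)$ factors. So one cannot substantially improve on learning the whole distribution in total variation distance. Second, every class of truthful auctions with representation error at most $k^{-C}/2$ on product distributions has exponential pseudo-dimension. The tradeoff above is therefore unavoidable. Third, in a market with $K$ items and many bidders, even additive error $K^{0.99}$ requires $2^{K^{\Omega(1)}}$ samples.

Our constant $C$ is large, and we have not tried to reduce it. The theorem does not decide whether a fixed fraction of the optimum, such as $99\%$, can be learned from polynomially many samples; see Appendix~\ref{sec:open}.

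\subsection{Related Work}

The sample complexity of single-parameter revenue maximization is well understood \citep{CR,MR15,GHZ}. For several items, the learnability of structured classes of auctions was developed by \citet{MR16}, \citet{CD}, \citet{Syr} and \citet{BSV}. \citet{DHN} proved an exponential lower bound for a single buyer whose item values are correlated. Their bound relies on the correlation, since a single buyer with independent values needs only polynomially many samples.

The papers closest to ours are those of \citet{GW} and \citet{GHTZ}. The former learns an approximately dominant-strategy truthful auction that nearly matches the best exactly truthful one. Its Open Problem~3 (in the arXiv version) asks whether polynomially many samples suffice to make an $\epsilon$-truthful auction exactly truthful while losing only $\mathrm{poly}(\epsilon)\cdot\mathrm{poly}(n,k)$ revenue. Such a transformation, composed with their learner, would contradict Theorem~\ref{thm:main}. The theorem also rules out every other route to a polynomial bound. The latter paper proves an upper bound, linear in the support size, for any learning problem over a product distribution. It shows that some problem needs this many samples, and we show that truthful revenue maximization is essentially such a problem.

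For Bayesian incentive compatibility, approximate truthfulness can be made exact at a small loss, and optimal revenue is robust to perturbations of the prior \citep{DW,RW,BCD,COVZ}. Bayesian and dominant-strategy revenues differ when there are several items \citep{Yao}, and these results do not give dominant strategies.

Our proof borrows several ideas. The use of two-valued items to encode a combinatorial problem in a buyer's incentive constraints comes from the hardness proof of \citet{DDT}. Very rare, very high values are a standard device in revenue lower bounds; see \citet{HN}. Our revenue upper bounds are explicit dual certificates, in the spirit of \citet{CDW}, and one of their ingredients is the cyclic monotonicity of \citet{Rochet}. Hiding one random bit in each of many cells is familiar from distribution testing \citep{Pan}.

\section{Preliminaries}

\paragraph{Mechanism Design Preliminaries} There are $k$ items and $n$ additive, quasilinear bidders. In a \emph{product distribution} $\D$, all $nk$ values are independent. An \emph{auction} maps each bid profile to nonnegative payments and to a probability that each bidder receives each item. The probabilities for an item sum to at most one. The auction is \emph{truthful} if, whatever the others bid, reporting her values maximizes a bidder's expected utility and makes it nonnegative. This expectation is over the auction's coins only.\footnote{Negative payments would not help. For each bidder and each profile of opposing bids, shift all payments so that the zero type pays zero. This keeps the auction truthful, lowers no payment, and makes all payments nonnegative.} We write $\rev(\A,\D)$ for the expected revenue of $\A$, and $\opt(\D)$ for its supremum over truthful auctions. With values in $[0,1]$, revenue always lies in $[0,k]$.

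A \emph{menu} for a finite set of types assigns an allocation and a real price to each type, so that each type weakly prefers her own option to every other option and to the empty one. It is enough to design auctions on the support of the distribution.

\begin{observation}\label{obs:extend}
Let $T_1,T_2$ be finite sets of types. Suppose feasible allocations and nonnegative payments are given on $T_1\times T_2$, and that fixing either bidder's type yields a menu for the other. Then they extend to a truthful auction on all bids.
\end{observation}

Indeed, if a bidder's opponent bids in his finite set, let her choose from the corresponding menu or take nothing, breaking ties as prescribed. Otherwise give her nothing. Outside $T_1\times T_2$ at most one bidder is served, so the result is feasible.

It is convenient to give each item $j$ a \emph{size} $\Delta_j\in(0,1]$. A bidder who receives the item with probability $x$ receives the \emph{quantity} $\Delta_jx$. Her \emph{unit value} is her value for the item divided by $\Delta_j$. This is only a change of units.

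\paragraph{Learning Theory Preliminaries} A \emph{learner} is a possibly randomized map from $m$ independent draws from $\D$ to a truthful auction. A class $\F$ of real functions \emph{shatters} a set of points if one can fix a threshold for each point so that functions in $\F$ realize every pattern of being above or below the thresholds. The \emph{pseudo-dimension} $\mathcal{PD}(\F)$ is the largest size of a shattered set. We identify an auction with its revenue function. The following two results are used only in the corollaries.

\begin{theorem}[E.g.~\citet{AB}]\label{thm:pd}
Let $\F$ have range $[0,H]$. Given $O\big((H/\epsilon)^2(1+\mathcal{PD}(\F)\ln(H/\epsilon))\big)$ samples, with probability at least $2/3$ the empirical mean of every function in $\F$ is within $\epsilon$ of its expectation.
\end{theorem}

\begin{theorem}[Theorem 1 of \citet{GHTZ}]\label{thm:tv}
Let $\D$ be a product of $d$ distributions, each supported on at most $s$ points. Given $O(ds/\epsilon^2)$ samples, with probability at least $2/3$ the product of the empirical marginals is within total variation distance $\epsilon$ of $\D$.
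\end{theorem}

Throughout, $k$ is sufficiently large, the constants in $O(\cdot)$ are absolute, and $e^+=\max(e,0)$ for a number $e$.

\section{A Framework for Enforcing Linear Equations Via Information Rents}\label{sec:framework}

We first construct a single buyer, with independent values, for whom the nearly optimal menus correspond to the solutions of a given linear system. A solution can be read off from the quantities that the buyer \emph{leaves}, that is, does not take. In the next section a second bidder will buy these leftovers.

\begin{definition}[Ranked system]
A \emph{ranked system} consists of a set of variables, a set of equations, and $2R$ distinct \emph{output} variables $o_1^+,o_1^-,\dots,o_R^+,o_R^-$. Each equation says that two or three distinct variables sum to zero. The outputs $o_r^\pm$ have \emph{rank} $r$. The \emph{size} of the system is $\#\text{variables}+2\cdot\#\text{equations}+R+4$.
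\end{definition}

The following example shows where linear equations come from.

\begin{example}
Suppose the buyer's unit value for each item is a large number $h$, except that it occasionally drops to $h-1$. The seller offers a vector of quantities $\bar z$ at the price $h\sum_j\bar z_j-U$. A buyer whose values have dropped on the set $S$ accepts exactly when $\sum_{j\in S}\bar z_j\le U$. A larger discount $U$ costs the seller on nearly every draw. A smaller one forces her to sell less to this rare buyer, which is just as costly if $h$ is large enough. Revenue thus has a concave kink along the hyperplane $\sum_{j\in S}\bar z_j=U$. By adjusting the linear part of the revenue, we can place its maximum on an intersection of such hyperplanes.
\end{example}

\begin{theorem}\label{thm:enforce}
Fix a ranked system of size at most $k$. Let $\tau=k^{-6}$ and $0<q\le k^{-10}$. There exist
\begin{itemize}
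\item at most $k$ items with sizes, including an item of size $1$ for each variable and a further item, \emph{probe} $r$, for each $r\in[R]$;
\item a product distribution $\G$ of unit values in $[0,q^{-9}]$, with at most three values per item;
\item a \emph{base type} $\theta_0$ of probability $\pi\ge1-2kq$, and distinct \emph{test types} $\theta_{r,o}$ of probability $\pi q^4$ each, one for every $r\in[R]$ and every output $o$ of rank at most $r$;
\item numbers $V$, $\alpha_j$ and $\alpha_{r,o}\ge5\tau$,
\end{itemize}
with the following properties. Say that a menu for the support of $\G$ \emph{displays} an assignment $\xi$ of the variables \emph{with error} $\Phi$ if each of these statements holds up to an additive $\Phi$: every equation is satisfied by $\xi$; the base type leaves $\alpha_j-\xi_j$ of each variable item $j$; and each test type $\theta_{r,o}$ leaves $\alpha_{r,o}+\xi_o$ of probe $r$.
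\begin{enumerate}
\item[(1)] Every menu displays some $\xi$ with $\|\xi\|_\infty\le1$, with some error $\Phi\ge0$, such that its expected revenue is at most
\[V-\frac{\Phi}{2k^4}+O(k^6q).\]
\item[(2)] Every solution $\xi$ with $\|\xi\|_\infty\le\tau$ is displayed with error $0$ by a menu with nonnegative prices and expected revenue at least $V-O(k^6q)$. In this menu, each test type leaves at least $1/2$ of every variable item. Apart from a set of types of probability $O(k^5q^5)$, only the types $\theta_{r,o}$ leave any of probe $r$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:omitted}. Its main difficulty is that a product distribution contains every combination of low values, so we cannot select which sets $S$ occur. We instead give the items generic offsets, so that only the intended hyperplanes pass near the optimum. One side effect of independence remains in the statement: probe $r$ displays all outputs of rank at most $r$, and not only its own.

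\section{Consequences for Learning Optimal Auctions}\label{sec:main}

We now state the main theorem and its corollaries. Proofs not given in this section appear in Appendix~\ref{sec:omitted}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all large $k$ and all $s$ with $k^C\le s\le2^{k/10}$. There is a finite family of product distributions for two additive bidders and $k$ items, with values in $[0,1]$, such that every learner using $m\le s/k^C$ samples has
\[\Pr\big[\rev(\A,\D)\ge\opt(\D)-k^{-C}\big]\le k^C/s\]
for some $\D$ in the family, where $\A$ is the learner's output. The distributions differ in only one marginal, which has at most $s$ values. Every other marginal has at most three values.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $k^{C+1}\le s\le2^{k/10}$. Consider two-bidder product distributions whose marginals have at most $s$ values in $[0,1]$. The sample complexity of earning $\opt(\D)-k^{-C}$ with probability $2/3$ lies between $s/k^C$ and $s\cdot k^{O(1)}$.
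\end{corollary}

\begin{corollary}\label{cor:pd}
Let $\F$ be a class of truthful two-bidder auctions that contains, for every product distribution $\D$ with values in $[0,1]$, an auction of revenue at least $\opt(\D)-k^{-C}/2$. Then $\mathcal{PD}(\F)=2^{\Omega(k)}$.
\end{corollary}

\begin{corollary}\label{cor:many}
For every $\beta>0$ there is $\beta'>0$ such that the following holds for infinitely many $K$. With $K$ items, at most $K$ additive bidders and independent values in $[0,1]$, earning $\opt(\D)-K^{1-\beta}$ with probability $2/3$ requires $2^{K^{\beta'}}$ samples.
\end{corollary}

Call the bidders Alice and Bob. Bob is the buyer of Theorem~\ref{thm:enforce}. Alice's value for one item is governed by a number $y$ drawn from a Cantor-like set. Bob's menu may depend on her bid, so it displays variables $d_1,\dots,d_L$ that are functions of $y$. The seller can extract extra revenue from Alice only if $d_1$ increases with $y$.

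The seller must also sell the leftover probes to Alice, and Alice's incentives then constrain the $d_i$ in two ways. The function $d_i$ must be nearly constant on each cell of the $i$th level of the Cantor set. The sum $d_i+d_{i+1}/B$, where $B$ is the branching factor, cannot jump across the gaps between these cells. So the $d_i$ behave like the wheels of an odometer: if the first is to advance, every later one must keep turning. The last wheel can move only across stretches on which $y$ has no mass. We hide the positions of exponentially many such stretches.

\paragraph{Parameters} Let $N$ be the least power of two with $N\ge k^{10}$, and set
\[B=N^6=2^b,\qquad \zeta=N^{-4},\qquad \eta=N^{-25},\qquad q=N^{-27},\qquad \tau=k^{-6}.\]
Let $L$ be the largest integer with $2B^{L+1}\le s$. Then $bL\le k/10$, and $L\ge2$ if $C$ is large enough.

\paragraph{The Unknown Marginal} Let $M=B+(B-1)\zeta$ and $\ell_i=M^{-i}$. Note that $B\le M\le\sqrt2B$. The level-$0$ \emph{cell} is $[0,1]$. For $1\le i\le L-1$, divide each level-$(i-1)$ cell into $B$ closed level-$i$ cells of length $\ell_i$, its \emph{children}, separated by $B-1$ level-$i$ \emph{gaps} of length $\zeta\ell_i$. Write $I^-$ and $I^+$ for the endpoints of an interval $I$. Let $\mu_i$ be uniform on the $2B^i$ endpoints of the level-$i$ cells.

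Call the $B^{L-1}$ cells of level $L-1$ \emph{leaves}. The \emph{grid points} of a leaf $I$ are $I^-+g\ell_{L-1}/(2B^2)$ for integers $0\le g<2B^2$. Split them into $2B$ consecutive \emph{blocks} of $B$ points, numbered from $0$. A vector $\omega$ with one bit per leaf \emph{selects}, in leaf $I$, the $B$ blocks whose numbers have parity $\omega_I$. Let $\nu_\omega$ be uniform on all selected grid points, and put
\[\mu_\omega=\frac{\mu_0+\dots+\mu_{L-1}+\nu_\omega}{L+1}.\]
Its support has at most $2B^{L+1}\le s$ points. Let $\bar\mu$ be the average of $\mu_\omega$ over all $\omega$. Under $\bar\mu$, every endpoint of a level-$i$ cell has mass at least $1/(2kB^i)$, and \emph{every} grid point has mass at least $1/(2kB^{L+1})$.

\paragraph{The Linear System} For each $i\in[L]$ take variables $f_{i,0},\dots,f_{i,b}$, and write $d_i=f_{i,b}$. Impose $f_{i,l+1}=2f_{i,l}$ using two fresh variables $f',f''$ and the equations
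\[f_{i,l}+f'=0,\qquad f_{i,l}+f''=0,\qquad f_{i,l+1}+f'+f''=0.\]
Let $R=2L-1$ and $o_{2i-1}^+=f_{i,0}$. The other outputs are fresh variables, subject to $o_r^++o_r^-=0$ for all $r$ and $o_{2i}^-+d_i+f_{i+1,0}=0$ for $i<L$. Finally add a variable $\star$ with the equation $\star+d_1=0$. The size of the system is at most $(9b+12)L+7\le k$. Define
\[F_{2i-1}=d_i/B,\qquad F_{2i}=d_i+d_{i+1}/B.\]
Each choice of $d_1,\dots,d_L$ extends to a unique solution. If an assignment $\xi$ satisfies every equation up to $\Phi$, then $|f_{i,l+1}-2f_{i,l}|\le3\Phi$, and so $|d_i/B-f_{i,0}|\le3\Phi$. Hence
\begin{equation}\label{eq:outputs}
|\xi_{o_r^\pm}\mp F_r|=O(\Phi),\qquad |\xi_\star+d_1|\le\Phi.
\end{equation}

\paragraph{The Market} Apply Theorem~\ref{thm:enforce} to this system, and pad to $k$ items with items that nobody values. Give the probes the parameters
\[\delta_{2i-1}=\zeta\ell_iB^{2-i},\quad c_{2i-1}=q^{-4},\qquad\qquad \delta_{2i}=N^2\zeta\ell_iB^{1-i},\quad c_{2i}=\eta NBq^{-4}.\]
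The $\delta_r$ decrease with $r$ and sum to at most $2\zeta$. Let $c_\star=1$, and let $c_j=0$ for all other items. Bob's unit values are $c+\theta$ with $\theta\sim\G$. Alice's unit value is $1+\eta y$ for item $\star$, $c_r+\eta t_r$ for probe $r$, and $0$ for all other items. Here $t_r$ is uniform on $\{0,\delta_r\}$, and all draws are independent. Call the resulting product distribution $\D_\omega$ when $y\sim\mu_\omega$, and $\bar\D$ when $y\sim\bar\mu$. All values are at most $2q^{-9}$; we rescale them at the end.

A bidder's \emph{net payment} is her payment less $c_j$ for each unit of each item $j$ that she receives. In terms of net payments, Bob has unit values $\theta$ and Alice has unit values $\eta\cdot(y,t)$. Write $P_A,P_B$ for the net payments, $\un_j\ge0$ for the quantity of item $j$ that nobody receives, and $W=\sum_jc_j\Delta_j$. Every auction satisfies
\begin{equation}\label{eq:rev}
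\rev=W+\E[P_A]+\E[P_B]-\sum_jc_j\,\E[\un_j].
\end{equation}

The next two lemmas show that knowing $\omega$ is worth $\Omega(\eta\tau)$ to the seller.

\begin{lemma}\label{lem:yes}
For every $\omega$, $\opt(\D_\omega)\ge W+V+\eta\tau/30$.
\end{lemma}

\begin{lemma}\label{lem:no}
$\opt(\bar\D)\le W+V+\eta\tau/60$.
\end{lemma}

For Lemma~\ref{lem:yes}, the seller makes $d_i$ proportional to the $i$th digit of $y$. We defer that construction to the appendix and give the odometer argument here.

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Fix a truthful auction. For each type $v=(y,t)$ of Alice, Bob's allocations and net payments form a menu. Let $\xi(v)$ and $\Phi(v)$ be given by Theorem~\ref{thm:enforce}(1). They define $d_i(v)\in[-1,1]$ and $F_r(v)$, and we write $\bar d_i(y)$ and $\bar F_r(y)$ for the averages over $t$. By~\eqref{eq:rev},
\begin{equation}\label{eq:loss}
\rev\le W+V+O(k^6q)+\E[P_A]-\frac{\E[\Phi]}{2k^4}-\sum_jc_j\,\E[\un_j].
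\end{equation}
We will show that the last two terms cancel almost all of $\E[P_A]$. For a function $g$ and an interval $I$, write $g[I]=g(I^+)-g(I^-)$.

\medskip\noindent\emph{Step 1: what one probe enforces.} Fix $r$. Let $x^\pm(v)$ be Alice's quantity of probe $r$ when Bob has type $\theta_{r,o_r^\pm}$, minus the constant $\alpha_{r,o_r^\pm}$. Define
\[\err_r(y)=\E_t\big[\,|x^+-F_r|+|x^-+F_r|\,\big],\qquad E_r=\E_{y\sim\bar\mu}[\err_r(y)].\]
Alice receives what Bob leaves, less what is unsold. Each test type has probability at least $q^4/2$, so~\eqref{eq:outputs} gives
\begin{equation}\label{eq:Er}
E_r\le2q^{-4}\,\E[\un_r]+O(\E[\Phi]).
\end{equation}

For this step, write $\delta=\delta_r$, and use the subscripts $0$ and $\delta$ for averages over $t$ conditioned on the value of $t_r$. Truthfulness makes a bidder's quantity of an item nondecreasing in her value for it, so $x_0^\pm(y)\le x_\delta^\pm(y)$. The four differences $|x_u^\pm(y)\mp F_{r,u}(y)|$, for $u\in\{0,\delta\}$, sum to at most $2\err_r(y)$. The inequality for $x^+$ bounds $F_{r,0}-F_{r,\delta}$ from above, and the one for $x^-$ bounds it from below. So $|F_{r,0}(y)-F_{r,\delta}(y)|\le2\err_r(y)$, and
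\begin{equation}\label{eq:close}
|x_u^+(y)-\bar F_r(y)|\le3\,\err_r(y)\qquad\text{for }u\in\{0,\delta\}.
\end{equation}

Now fix Bob's type to be $\theta_{r,o_r^+}$. Let $X(y)$ be Alice's average quantity of $\star$ given $t_r=0$. It is nondecreasing and lies in $[0,1]$. Let $\eta\,\mathcal U_u(y)$ be her average utility given $t_r=u$. For any $y,y'$, averaging three incentive constraints over the other coordinates of $t$ gives
\begin{align*}
\mathcal U_\delta(y)&\ge\mathcal U_0(y')+(y-y')X(y')+\delta\big(\alpha_{r,o_r^+}+x_0^+(y')\big),\\
\mathcal U_0(y')&\ge\mathcal U_0(y)+(y'-y)X(y),\\
\mathcal U_0(y)&\ge\mathcal U_\delta(y)-\delta\big(\alpha_{r,o_r^+}+x_\delta^+(y)\big).
\end{align*}
Their sum is $\delta\,(x_0^+(y')-x_\delta^+(y))\le(y'-y)(X(y')-X(y))$. The right side is symmetric in $y$ and $y'$, so~\eqref{eq:close} yields
\[|\bar F_r(y')-\bar F_r(y)|\le\frac{(y'-y)(X(y')-X(y))}{\delta_r}+3\,\err_r(y)+3\,\err_r(y').\]
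Let $\mathcal J$ be a family of intervals with disjoint interiors and length at most $\ell$, whose endpoints each have mass at least $\mu_{\min}$ under $\bar\mu$. The increments of $X$ over $\mathcal J$ sum to at most $1$, and each point is an endpoint at most twice. Therefore
\begin{equation}\label{eq:sum}
\sum_{J\in\mathcal J}\big|\bar F_r[J]\big|\le\frac{\ell}{\delta_r}+\frac{6E_r}{\mu_{\min}}.
\end{equation}

\medskip\noindent\emph{Step 2: the two constraints at each level.} Let $\mathcal C_i$ be the set of level-$i$ cells for $0\le i<L$, and let $\mathcal C_L$ again be the set of leaves. For $i\ge1$, cut each member of $\mathcal C_i$ into pieces. Cut at the endpoints of its children if $i\le L-2$, and at its grid points if $i\ge L-1$. The grid spacing is at most $\ell_{L+1}$. So in all cases the pieces have length at most $\ell_{i+1}$, and their endpoints have mass at least $1/(2kB^{i+2})$. Since $\bar d_i=B\bar F_{2i-1}$, inequality~\eqref{eq:sum} gives
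\begin{equation}\label{eq:cells}
B^{1-i}\sum_{I\in\mathcal C_i}\big|\bar d_i[I]\big|\le\frac{\ell_{i+1}}{\zeta\ell_i}+12kB^4E_{2i-1}\le N^{-2}+12kB^4E_{2i-1}.
\end{equation}
For $i<L$, applying~\eqref{eq:sum} to the level-$i$ gaps gives
\begin{equation}\label{eq:gaps}
B^{1-i}\sum_{\text{level-$i$ gaps }J}\big|\bar F_{2i}[J]\big|\le N^{-2}+12kBE_{2i}.
\end{equation}

\medskip\noindent\emph{Step 3: the odometer.} Let $A_i=B^{1-i}\sum_{I\in\mathcal C_{i-1}}\bar d_i[I]$ be the average rise of $\bar d_i$ across a level-$(i-1)$ cell. For $i<L$, the rise of $\bar F_{2i}$ across such a cell $I$ is the sum of its rises across the children $I'$ and gaps $J$ of $I$. That is,
\[\bar d_i[I]+\frac{\bar d_{i+1}[I]}{B}=\sum_{I'}\bar d_i[I']+\frac1B\sum_{I'}\bar d_{i+1}[I']+\sum_J\bar F_{2i}[J].\]
Average this over $I$. It shows that $A_i-A_{i+1}$ is at most $2/B$ plus the left sides of~\eqref{eq:cells} and~\eqref{eq:gaps}. Moreover, $A_L$ is at most the left side of~\eqref{eq:cells} for $i=L$, because $\mathcal C_L=\mathcal C_{L-1}$. Summing over the levels,
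\begin{equation}\label{eq:A1}
A_1\le\frac{3k}{N^2}+12kB^4\sum_{i\le L}E_{2i-1}+12kB\sum_{i<L}E_{2i}.
\end{equation}
The errors add from level to level and are never multiplied. This is why an inverse polynomial gap survives at exponential depth.

\medskip\noindent\emph{Step 4: Alice's payment.} Let $Y(y,t)$ be Alice's quantity of $\star$ against the base type. By reporting $(0,t)$, type $(y,t)$ secures utility at least $\eta yY(0,t)$. Her net payment is therefore at most
\[\eta\Big(y\big(Y(y,t)-Y(0,t)\big)+\sum_r\delta_r\Big)\le\eta\big(Y(1,t)-Y(0,t)+2\zeta\big).\]
By~\eqref{eq:outputs}, $Y(v)$ differs from $\alpha_\star+d_1(v)$ by at most $2\Phi(v)+\un_\star(v,\theta_0)$. The points $y=0$ and $y=1$ each have mass at least $1/(2k)$. Bob's other types have total probability at most $2kq$, and against them Alice's net payment is at most $2\eta$. Hence
\[\E[P_A]\le\eta\Big(A_1+O(k)\,\E[\Phi+\un_\star]+O(\zeta+kq)\Big).\]
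Substitute~\eqref{eq:A1} and~\eqref{eq:Er}, and use $\eta B^4=1/N$ and the definitions of the $c_j$. This gives
\[\E[P_A]\le O\Big(\frac{\eta k}{N^2}\Big)+O\Big(\frac{k^2}{N}\Big)\E[\Phi]+O\Big(\frac kN\Big)\sum_jc_j\,\E[\un_j].\]
Since $N\ge k^{10}$, the last two terms are absorbed by the negative terms in~\eqref{eq:loss}. So the revenue is at most $W+V+O(\eta k^6/N^2)$, which is less than $W+V+\eta\tau/60$.
\end{proof}

It remains to show that a learner with few samples does little better than a seller who knows only $\bar\D$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide all values by $2q^{-9}$, so that they lie in $[0,1]$. By the two lemmas, $\opt(\D_\omega)\ge\opt(\bar\D)+\Gamma$ for all $\omega$, where $\Gamma=\eta\tau q^9/120\ge k^{-O(1)}$. The number of leaves is $n_0=B^{L-1}\ge s/(2B^3)$. The bit $\omega_I$ only moves mass inside leaf $I$, and it moves at most $1/n_0$. So for each truthful auction $\A$ there are numbers $\chi_I$ with $|\chi_I|\le k/n_0$ such that, for all $\omega$,
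\[\rev(\A,\D_\omega)=\rev(\A,\bar\D)+\sum_I(-1)^{\omega_I}\chi_I.\]

Draw $\omega$ uniformly and run the learner on $m\le\Gamma n_0/(4k)$ samples from $\D_\omega$. Condition on the samples, on the learner's coins, and on the bits of the at most $m$ leaves that contain a sampled $y$. This fixes $\A$. The likelihood of the samples does not involve the remaining bits, so they are still independent and uniform. The fixed bits contribute at most $mk/n_0\le\Gamma/4$ to the sum. The others contribute a term with mean zero and variance at most $k^2/n_0$. Since $\rev(\A,\bar\D)\le\opt(\bar\D)$, Chebyshev's inequality gives
\[\Pr\big[\rev(\A,\D_\omega)\ge\opt(\D_\omega)-\Gamma/2\big]\le\frac{16k^2}{\Gamma^2n_0}.\]
The same bound then holds for some fixed $\omega$. Both $B$ and $1/\Gamma$ are bounded by fixed polynomials in $k$, so the theorem follows for a large enough constant $C$.
\end{proof}

\appendix

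\section{Open Problems}\label{sec:open}

\begin{enumerate}
\item For a fixed $\epsilon>0$, can a truthful auction with revenue $(1-\epsilon)\opt(\D)-\epsilon$ be learned from $\mathrm{poly}(n,k)$ samples when values are independent and lie in $[0,1]$? Theorem~\ref{thm:main} shows that the dependence on $1/\epsilon$ cannot also be polynomial.
\item Does the lower bound for independent values persist with a constant number of items? Our construction uses new items at every level of the odometer.
\item Does it persist when all marginals have polynomially bounded densities? Alice's two values for a deep probe are exponentially close, and our argument needs this.
\end{enumerate}

\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Theorem~\ref{thm:enforce}]
For a vector $z$ indexed by items, write $z(S)=\sum_{j\in S}z_j$ and $|z|=\sum_jz_j$.

\medskip\noindent\emph{The items.} Take one item per variable, and $R$ probes. For each equation, add one or two new \emph{filler} items, so that together with its variables they form a set of four items. Call this set a \emph{quartet}. Add one more quartet $Q_0$ made of four new fillers. There are at most $k$ items in all. Give probes weight $3$ and all other items weight $1$, and let $\wt(S)$ be the total weight of $S$. A set is \emph{light} if its weight is at most $3$, and \emph{critical} if its weight is $4$. The cardinalities of the critical sets sum to at most $k^4$.

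We choose an integer $g_j$ for each item that is not a probe. Mark one filler in each quartet. For unmarked $j$, draw $g_j$ independently and uniformly from $\{1,\dots,k^4\}$, and add $(R+1-r)k^4$ if $j$ is an output of rank $r$. Give each marked filler the negative value that makes $g(Q)=0$ for its quartet $Q$.

Let $T$ be a set of four non-probe items. Then $g(T)$ is a linear form in the unmarked coordinates. If this form vanishes identically, the indicator vector of $T$ is a linear combination of the indicator vectors of quartets. Evaluating at the marked fillers shows that each coefficient is $0$ or $1$, so $T$ is itself a quartet. Otherwise $g(T)=0$ with probability at most $k^{-4}$. There are fewer than $k^4$ sets $T$, so we can fix $g$ such that $g(T)=0$ only for quartets. Define
\[z^*_j=\tfrac14+10\tau g_j\ \text{ for non-probes},\qquad z^*_r=\tfrac34-\tau\big(10(R+1-r)k^4+5\big)\ \text{ for probe }r.\]
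These numbers are $\frac14+O(1/k)$ and $\frac34+O(1/k)$, respectively. Variable items have size $1$. Fillers and probes have size $\Delta_j=z_j^*$.

For critical $S$ let $e_S^*=z^*(S)-1$. This is zero for quartets, and has absolute value at least $5\tau$ for all other critical sets. For $S=\{\text{probe }r,\,j\}$, it is positive exactly when $j$ is an output of rank at most $r$. Let $\lambda_S$ be $0$, $\frac12$ or $1$ according to whether $e_S^*$ is negative, zero or positive. Below, $\sum_S$ ranges over critical sets. Put
\[\Lambda=\sum_S|S|\lambda_S\in[2,k^4],\qquad \Lambda_j=\sum_{S\ni j}|S|\lambda_S.\]
For any vector $\bar z$ and number $U$, setting $e_S=\bar z(S)-U$ gives the identity
\begin{equation}\label{eq:identity}
\Lambda U+\sum_S|S|e_S^+=\sum_j\Lambda_j\bar z_j+\sum_S|S|\,(e_S^+-\lambda_Se_S).
\end{equation}
Every term of the last sum is nonnegative.

\medskip\noindent\emph{The distribution.} Let $h=q^{-4}/\Lambda$ and $p=q^5$. The unit values are independent. A variable item $j$ has a \emph{huge} value $H_j$ with probability $p$; other items are never huge. An item that is not huge has value $h-1$ or $h$, with odds $q^{\wt(j)}:1$. We name a type with no huge value by the set $S$ on which it is $h-1$. Its probability is $\pi q^{\wt(S)}$, where $\pi\ge1-2kq$ is the probability of $\emptyset$. Set
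\[\gamma=\pi hq^4=\frac\pi\Lambda\ge\frac1{2k^4},\qquad H_j=\frac{h-\gamma\Lambda_j}{p},\qquad V=\sum_j(h-\gamma\Lambda_j)\Delta_j.\]
Since $\gamma\Lambda_j\le1$, we have $h/(2p)\le H_j\le h/p\le q^{-9}$. The base type is $\emptyset$, and $\alpha_j=1-z_j^*$. The test type $\theta_{r,o}$ is $S=\{\text{probe }r,\,o\}$, and $\alpha_{r,o}=e_S^*\ge5\tau$. If $\bar z$ agrees with $\Delta$ on fillers and probes, then
\begin{equation}\label{eq:V}
h|\bar z|+\sum_{\text{variables }j}pH_j(1-\bar z_j)-\gamma\sum_j\Lambda_j\bar z_j=V.
\end{equation}

\medskip\noindent\emph{Part (1).} Fix a menu. Let $z^T$ and $u(T)\ge0$ be the allocation and utility of a type $T$ with no huge value, and let $U=u(\emptyset)$. Let $\bar z_j=\max_Tz_j^T$ for variable items, and $\bar z_j=\Delta_j$ for the others. Define
\[\xi_j=\bar z_j-z_j^*,\qquad e_S=\bar z(S)-U,\qquad \rho^T=\bar z-z^T\ge0,\qquad \rho=\sum_{T\text{ light}}|\rho^T|.\]
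Type $T$ pays at most $h|\bar z|-h|\rho^T|-u(T)$. So the types with no huge value contribute at most
\begin{equation}\label{eq:normal}
h|\bar z|-\gamma\Big(\Lambda U+\frac\rho q+\sum_S|\rho^S|\Big)
\end{equation}
to the expected revenue.

A type whose only huge value is $H_j$ can imitate a type $T$ with $z_j^T=\bar z_j$. This gives her utility at least $H_j\bar z_j-h-k$, so she pays at most $H_j(1-\bar z_j)+3kh$. Types with several huge values have probability at most $k^2p^2$ and pay at most $kh/p$. So the types with a huge value contribute at most $\sum_jpH_j(1-\bar z_j)+O(k^3ph)$, where the sum is over variables, and $ph\le q$.

Next let $S$ be critical and $j\in S$. List $S$ as $j_1,\dots,j_a$ with $j_a=j$, and let $T_l=\{j_1,\dots,j_l\}$. Type $T_{l-1}$ can imitate $T_l$, so $u(T_{l-1})\ge u(T_l)+z_{j_l}^{T_l}$. Sum over $l$ and note that $T_l$ is light for $l<a$. This gives $U\ge\bar z(S)-\rho_j^S-\rho$. As $\rho_j^S\ge0$, it follows that $\rho_j^S\ge e_S^+-\rho$, and hence
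\[\rho_j^S\ge e_S^++|\rho_j^S-e_S^+|-2\rho.\]
Insert this into~\eqref{eq:normal} and use $1/q\ge2k^4+1$. By~\eqref{eq:identity} and~\eqref{eq:V}, the expected revenue is at most $V-\gamma\Phi+O(k^3q)$, where
\[\Phi=\rho+\sum_S|S|\,(e_S^+-\lambda_Se_S)+\sum_S\sum_{j\in S}|\rho_j^S-e_S^+|.\]

We check that the menu displays $\xi$ with error $\Phi$. A quartet $Q$ contributes $2|e_Q|$ to the middle sum, and $e_{Q_0}=1-U$. The variables of the equation with quartet $Q$ sum to $e_Q-e_{Q_0}$, which is at most $\Phi$ in absolute value. The base type leaves $\alpha_j-\xi_j+\rho_j^\emptyset$ of variable item $j$, and $0\le\rho_j^\emptyset\le\rho$. The test type $S=\{\text{probe }r,\,o\}$ leaves $\rho_r^S$ of the probe. Here $\lambda_S=1$ and $e_S=\alpha_{r,o}+\xi_o+e_{Q_0}$, so
\[|\rho_r^S-\alpha_{r,o}-\xi_o|\le|\rho_r^S-e_S^+|+(e_S^+-e_S)+|e_{Q_0}|\le\Phi.\]

\medskip\noindent\emph{Part (2).} Given the solution $\xi$, let $\bar z_j=z_j^*+\xi_j$ for variable items and $\bar z_j=\Delta_j$ for the others. Let $U=1$ and $e_S=\bar z(S)-1$. Then $e_S=0$ for quartets, and $|e_S-e_S^*|\le4\tau$ for every critical set. Hence $e_S$ has the sign of $e_S^*$, and $e_S^+=\lambda_Se_S$. Also $e_S=O(1/k)$, and $\bar z(T)<1$ for light $T$. Offer the empty option and the following options, all of which have nonnegative quantities and prices:
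\begin{enumerate}
\item[(a)] the allocation $\bar z$, at price $h|\bar z|-1$;
\item[(b)] for each critical $S$ with $e_S>0$, the allocation $z^S=\bar z-e_S\mathbf 1_S$, at price $h|z^S|-z^S(S)$;
\item[(c)] for each variable $j$, all of item $j$ and nothing else, at price $H_j(1-\bar z_j)-kh$.
\end{enumerate}

Consider a type $T$ with no huge value and weight at most $4$. The prices in (c) exceed $kh$, so she does not want those options. Her utility from (a) is $1-\bar z(T)$. Her utility from option $S$ in (b) is
\[z^S(S)-z^S(T)=1-\bar z(T)+e_S\,(1-|S\setminus T|).\]
This is zero if $S=T$. If $S\ne T$, then $S\setminus T$ is nonempty, so the option is no better than (a). We may therefore assign her (a) if $\bar z(T)\le1$, and her own option in (b) otherwise. In the second case she pays at least $h|\bar z|-1-h|T|e_T$.

A type whose only huge value is $H_j$ gets utility $H_j\bar z_j+kh$ from her option in (c), and no more from any other option. Assign her that option. Assign every remaining type a favorite option.

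There are at most $k^w$ sets of weight $w$. So the types that have a huge value, or weight at least $5$, have total probability $O(k^5q^5)$. Among the other types, only the test types leave any of a probe. All the claims about leftover quantities now follow from the description of (a) and (b). The expected revenue is at least
\[\big(1-O(k^5q^5)\big)h|\bar z|-1-\gamma\sum_S|S|e_S^++\sum_{\text{variables }j}p(1-kp)\big(H_j(1-\bar z_j)-kh\big).\]
We have $1=\gamma\Lambda U+O(kq)$ and $h\le q^{-4}$. By~\eqref{eq:identity} and~\eqref{eq:V}, this expression is $V-O(k^6q)$.
\end{proof}

For Lemma~\ref{lem:yes} we need menus that sell Alice a prescribed amount of a probe. The idea is to bundle each change in this amount with a little more of item $\star$. Fix $\omega$, and list the support of $\mu_\omega$ as $y_1<y_2<\cdots$.

\begin{lemma}\label{lem:menu}
Let $F$ be a function on this support with $|F|\le\tau$, and let $D_l=F(y_{l+1})-F(y_l)$. Let $w>0$ satisfy $\delta_r\sum_l|D_l|\le w/2$. Put
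\[\sigma=\max_{y\in\{y_1,y_2,\dots\}}\ \sum_{l:\ y_l<y<y_l+w}|D_l|,\]
and let $\alpha\ge\tau+2\sigma$. Then there is a menu for Alice, with nonnegative net prices, in which type $(y,t)$ receives between $\alpha+F(y)-2\sigma$ and $\alpha+F(y)$ of probe $r$, at most $1/2$ of item $\star$, and nothing else.
\end{lemma}

\begin{proof}
Give Alice $\alpha+F(y_1)-\sigma$ of the probe at net price zero. Let her add any set of the following upgrades. Upgrade $l$ changes her quantity of the probe by $D_l$ and adds $\kappa_l=\delta_r|D_l|/w$ of item $\star$, at net price $\eta(\kappa_ly_l+\delta_rD_l^+)$. Her gain from it is
\[\eta\big(\kappa_l(y-y_l)+t_rD_l-\delta_rD_l^+\big),\qquad\text{where } -\kappa_lw\le t_rD_l-\delta_rD_l^+\le0.\]
So she has an optimal choice that declines upgrade $l$ whenever $y\le y_l$ and accepts it whenever $y\ge y_l+w$. Assign this choice to each type. Her quantity of the probe is then within $\sigma$ of $\alpha+F(y)-\sigma$, and so is nonnegative. Her quantity of $\star$ is at most $\sum_l\kappa_l\le1/2$. Her utility is nonnegative, because she may decline every upgrade.
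\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Define digits $a_1(y),\dots,a_L(y)\in\{0,\dots,B-1\}$ on the support of $\mu_\omega$. For $i<L$, $a_i(y)$ is the position among its siblings of the level-$i$ cell containing $y$. The digit $a_L(y)$ is the position of the block containing $y$ among the selected blocks of its leaf $I$, with $a_L(I^-)=0$ and $a_L(I^+)=B-1$. Let $\xi(y)$ be the solution of the system with $d_i=\tau a_i(y)/B$. Then $\|\xi(y)\|_\infty\le\tau$, and
\[F_{2i-1}(y)=\frac{\tau a_i(y)}{B^2},\qquad F_{2i}(y)=\frac{\tau\,(Ba_i(y)+a_{i+1}(y))}{B^2}.\]
When Alice has type $(y,t)$, offer Bob the menu of Theorem~\ref{thm:enforce}(2) for $\xi(y)$, with its prices as net prices. We now give a menu for Alice against each type of Bob, using only what he leaves. Observation~\ref{obs:extend} then yields a truthful auction.

\medskip\noindent\emph{Against the base type.} Bob leaves $\alpha_\star+\tau a_1(y)/B$ of item $\star$. Give Alice $\alpha_\star$ at net price zero. For each $a\in\{1,\dots,B-1\}$, offer her a further $\tau/B$ at a net unit price of $\eta$ times the left endpoint of the level-$1$ cell in position $a$. It is optimal for her to buy exactly what Bob leaves. That endpoint is at least $a/(2B)$, so her net payment is at least $\eta\tau a_1(a_1+1)/(4B^2)$. The digit $a_1$ is uniform under each component of $\mu_\omega$ other than $\mu_0$, and these components have total weight at least $2/3$. For a uniform digit, $\E[a_1(a_1+1)]\ge B^2/4$. Her expected net payment is thus at least $\eta\tau/24$.

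\medskip\noindent\emph{Against a test type.} Let Bob's type be $\theta_{r,o}$, where $o=o_{r'}^\pm$ and $r'\le r$. He leaves $\alpha_{r,o}\pm F_{r'}(y)$ of probe $r$ and at least $1/2$ of $\star$. Apply Lemma~\ref{lem:menu} with $F=\pm F_{r'}$ and $\alpha=\alpha_{r,o}$. Both $F_{2i-1}$ and $F_{2i}$ are nondecreasing on each level-$(i-1)$ cell. Their total variations are therefore at most $2\tau B^{i-2}$ and $2\tau B^{i-1}$, respectively. Also, $a_i$ changes only between support points that are at least $\zeta\ell_i$ apart. For $i=L$ this holds because the points are separated by a gap or by an unselected block. We choose $w$ in three cases. In each case $\delta_r\sum_l|D_l|\le2\tau w$.
\begin{itemize}
\item If $r'=2i-1$, then $\delta_r\le\delta_{2i-1}$. Take $w=\zeta\ell_i$, which gives $\sigma=0$.
\item If $r'=2i<r$, then $\delta_r\le\delta_{2i+1}$. Take $w=\zeta\ell_{i+1}$, which again gives $\sigma=0$.
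\item If $r'=r=2i$, take $w=N^2\zeta\ell_i=\ell_i/N^2$. A jump of $F$ between two level-$(i-1)$ cells crosses a gap of length at least $\zeta\ell_{i-1}\ge w$, so it does not contribute to $\sigma$. Every other jump has $|D_l|=\tau/B^2$, and the points $y_l$ at which these jumps start are at least $\ell_{i+1}$ apart. Hence
\[\sigma\le\Big(\frac{w}{\ell_{i+1}}+1\Big)\frac{\tau}{B^2}\le\frac{3\tau}{N^2B}.\]
\end{itemize}
In all cases $\alpha_{r,o}\ge5\tau\ge\tau+2\sigma$, as the lemma requires.

\medskip\noindent\emph{Against any other type.} Alice receives nothing and pays nothing.

\medskip We now evaluate~\eqref{eq:rev}. All net prices are nonnegative, so $\E[P_A]\ge\pi\eta\tau/24$. Also $\E[P_B]\ge V-O(k^6q)$. Item $\star$ is sold in full when Bob has the base type, so its unsold part costs $O(kq)$. Among the test types, only the fewer than $2L$ types of the third case cause any probe to go unsold. Each costs at most $c_{2i}q^4\cdot2\sigma\le6\eta\tau/N$. The exceptional types of Theorem~\ref{thm:enforce}(2) cost at most $kq^{-4}\cdot O(k^5q^5)$ in unsold probes. The revenue is therefore at least
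\[W+V+\frac{\pi\eta\tau}{24}-\frac{12L\eta\tau}{N}-O(k^6q)\ge W+V+\frac{\eta\tau}{30}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bound is Theorem~\ref{thm:main}. For the upper bound, use Theorem~\ref{thm:tv} to learn $\D$ to total variation distance $k^{-C-1}/3$. This estimates the revenue of every truthful auction to within $k^{-C}/3$. Output an auction that is within $k^{-C}/3$ of optimal for the estimate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pd}]
Apply Theorem~\ref{thm:pd} with $H=k$ and $\epsilon=k^{-C}/5$. Output a member of $\F$ whose empirical revenue is within $k^{-C}/10$ of the best in $\F$. With probability at least $2/3$ it earns $\opt(\D)-k^{-C}$, and the learner uses $k^{O(1)}(1+\mathcal{PD}(\F))$ samples. By Theorem~\ref{thm:main} with $s=\lfloor2^{k/10}\rfloor$, this number exceeds $s/k^C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
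Take $T=k^a$ independent copies of the rescaled market with $s=\lfloor2^{k/10}\rfloor$, where $a$ is a constant integer. Each copy has its own two bidders, its own $k$ items and its own hidden bits. Bidders have value zero for the items of other copies. There are $K=k^{a+1}$ items and $2T\le K$ bidders.

For any choice of the bits, running the copies separately earns at least $T(\opt(\bar\D)+\Gamma)$. If every copy follows $\bar\D$, no truthful auction earns more than $T\cdot\opt(\bar\D)$, since fixing the bids in all other copies leaves a truthful auction for the remaining one.

Now fix a truthful auction and view its expected revenue as a function of the $Tn_0$ hidden bits. Its mean over uniform bits is its revenue on $\bar\D^T$. Flipping one bit changes it by at most $K/n_0$. As in the proof of Theorem~\ref{thm:main}, condition on the samples, the learner's coins, and the at most $Tm$ bits of sampled leaves. The conditional mean is at most $T\cdot\opt(\bar\D)+TmK/n_0$. By the Efron--Stein inequality, the conditional variance is at most $TK^2/n_0$. So if $m\le\Gamma n_0/(4K)$, which is $2^{\Omega(k)}$, the learner loses more than $T\Gamma/2\ge k^{a-C}$ with probability $1-o(1)$. Choose $a$ with $a-C\ge(1-\beta)(a+1)$, and take any $\beta'<1/(a+1)$.
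\end{proof}

\end{document}
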